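# The Discounted Generalized Shortest Paths Problem in Recursive Networks Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network, each arc charges for the flow entering it and scales that flow by a positive multiplier. A recursive network is built from modules that may contain copies of themselves, so its paths form a context-free language. We prove that, when all multipliers are less than one and all numbers are rationals written in binary, comparing the infimum of the path costs with a given rational is PSPACE-complete. Hardness needs no recursion and only one multiplier, exponentially close to one. If multipliers greater than one are also permitted, the finite optima are exactly the upper semicomputable reals.

## 1 Introduction

The effect of a path in a generalized network is described by a line $c+\mu x$. Here $c$ is the cost of sending one unit into the path, $\mu$ is the amount that comes out, and $x$ is the unit cost of whatever follows. Multipliers less than one model leakage, and also the discounting of future costs.

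Which of two paths is better depends on $x$, so no single number summarizes a subnetwork. Oldham and Pratt [OP99] summarize it by the lower envelope of its paths' lines. These envelopes form a semiring under minimum and composition. This gives a polylogarithmic-time parallel algorithm using $n^{O(\log n)}$ processors on $n$ vertices.

Summaries are indispensable when a network is assembled from modules that call one another, as in a recursive program or a pushdown system. Such a network may be infinite, and its envelopes satisfy polynomial equations over the semiring, where a finite network gives linear ones. Iterating these equations need not terminate. With discounting, truncating long paths approximates the optimum, but approximation alone cannot tell whether the optimum equals a given number.

**Previous Work** Finite generalized networks can be solved in strongly polynomial time; see Karczmarz [Kar22]. Lueker, Megiddo, and Ramachandran [LMR90] gave a parallel algorithm for the dual problem before [OP99]. With a common discount factor the finite problem is in NC [PT87].

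For ordinary costs, recursion is harmless. Shortest paths under a context-free constraint take polynomial time [Knu77, BJM00], even with negative costs [KSSK09]. So do one-player mean-payoff problems on pushdown graphs [CV12]. The general semiring methods of [RSJM05] and [KSSK09] require, respectively, no infinite descending chains and a total order. Lower envelopes have neither property.

The closest techniques come from pushdown systems with one additive counter. Leroux, Sutre, and Totzke [LST15] decide coverability using annotated parse trees and pumping, as we do in the last part of Section 3. Englert et al. [EHL+21] prove that problem PSPACE-hard without recursion, starting, as we do, from a subset-sum game. Schmitz and Zetzsche [SZ19] obtain undecidability with resets by running a computation forward and then backward, an idea we use in Section 5. All these systems can test the sign of their counter. Our networks have no tests.

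**Our Contribution** Call a network *discounted* if every multiplier is less than one. For discounted recursive networks we prove the following.

- The optimum is rational, and each envelope has finitely many pieces on every bounded interval (Theorems 1 and 2).
- If the network and a rational $\theta$ together take $N$ bits, the optimum either equals $\theta$ or differs from it by at least $2^{-2^{N^{O(1)}}}$ (Theorem 6).
- Comparing the optimum with $\theta$ is PSPACE-complete (Theorems 7 and 8). The same holds for infinite-horizon discounted optimization on pushdown systems without dead ends (Corollary 9).

The second item is the main step. It is proved without bounding the size of the optimum itself. We know of no earlier complexity bound for the exact discounted problem.

When gains are allowed as well as losses, this structure disappears. Every upper semicomputable concave function on $[0,1]$ whose slopes lie between two positive constants is then an envelope (Theorem 12).

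Our upper bound does not cover multipliers equal to one. Our lower bound does not cover a discount factor fixed in advance.

**Outline of the Paper** Section 2 defines the problem and describes its optimal solutions. Section 3 studies the envelopes and proves the separation theorem. Section 4 gives the algorithm and the matching lower bound. Section 5 treats gains.

## 2 Recursive Generalized Shortest Paths Problems

A *recursive network* is specified by

- a context-free grammar with start symbol $S$, whose nonterminals we call *modules* and whose terminals we call *arcs*,
- a rational multiplier $\mu(a)>0$ for each arc $a$, and
- a rational cost $c(a)$ for each arc $a$.

Numbers are written in binary. We write $\mathcal L(X)$ for the language of module $X$ and assume $\mathcal L(S)$ is nonempty. Its words are the *paths*.

We identify an arc with the line $a(x)=c(a)+\mu(a)x$, and a word $w=a_1\cdots a_k$ with the composition
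$$w(x)=a_1(\cdots a_k(x)\cdots)=c(w)+\mu(w)x.$$
The *envelope* of $X$ is $F_X(x)=\inf_{w\in\mathcal L(X)}w(x)$. The *optimum* is $\mathrm{OPT}=F_S(0)$.

For example, let $a(x)=1+x/2$ and $b(x)=x/2$. The word $a^kb^k$ is the tangent to $2-1/x$ at $x=2^k$. Thus even a discounted envelope can have infinitely many pieces on the whole real line.

Through Section 4, all networks are discounted. We assume that every module generates some word, that every production is $X\to a$ or $X\to YZ$, and that there is no left recursion. This form is obtained in polynomial time by converting to Greibach normal form [BK99] and splitting long productions. The conversion drops the empty word. Restoring it only takes a minimum with the line $x$, which affects none of our statements.

Let $n$ be the total number of modules and productions, and let $\rho<1$ be the largest multiplier. Put
$$K=1+\Big\lceil \max_a|c(a)|/(1-\rho)\Big\rceil,\qquad I=[-K,K].$$
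Every word maps $I$ into $I$. Each $F_X$ is therefore finite, concave, nondecreasing, and 1-Lipschitz. It is the minimum of the lines $a$ with $X\to a$ and the functions $F_Y\circ F_Z$ with $X\to YZ$.

The *limit cost* $m_X$ is the limit inferior of $c(w)$ as $|w|\to\infty$ in $\mathcal L(X)$. It is $\infty$ if the language is finite and lies in $I$ otherwise. Long words have multipliers tending to zero. Hence $F_X\le m_X$, and:

$(*)$ If $t<m_X$, only finitely many words of $\mathcal L(X)$ take a value at most $t$ on a given bounded interval.

In particular, $F_X(x)$ is attained by a word whenever $F_X(x)<m_X$.

A *lasso* is an infinite word $pzzz\cdots$ with $z$ nonempty. Its cost is the value of $p$ at the fixed point of $z$.

**Theorem 1** *In a discounted recursive network, every finite limit cost is the cost of a lasso. The optimum is the cost of a path, or of a lasso whose prefixes all extend to paths. In particular, it is rational.*

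**Proof:** In a sequence of ever longer words $yz$, either $|y|\to\infty$ along a subsequence, or $y$ is constant along a subsequence. This is the usual decomposition of the limits of a context-free language [BN80]. It gives
$$m_X=\min_{X\to YZ}\min\{m_Y,\;F_Y(m_Z)\},\tag{1}$$
where the second term is omitted if $m_Z=\infty$.

For each $X$ with $m_X<\infty$, fix a production $X\to YZ$ attaining (1). If $m_X=m_Y$, let $X$ *point* to $Y$ with the empty label. Otherwise $m_X=F_Y(m_Z)<m_Y$. Then some $y\in\mathcal L(Y)$ has $y(m_Z)=m_X$, and we let $X$ point to $Z$ with label $y$.

In both cases the label maps the limit cost of the target to $m_X$. Since there is no left recursion, any $n$ consecutive pointers include a nonempty label. The pointers from $X$ therefore spell a lasso of cost $m_X$, and each of its prefixes extends to a word of $\mathcal L(X)$. Finally, either $\mathrm{OPT}=m_S$, or $\mathrm{OPT}<m_S$ and the optimum is attained by a path. □

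## 3 Lower Envelopes of Discounted Networks

We first show that, on bounded intervals, discounted recursion does not lead outside the finite envelopes.

**Theorem 2** *In a discounted recursive network, each $F_X$ is the minimum of finitely many rational lines on every bounded interval.*

**Proof:** If $F_X<m_X$ everywhere, use $(*)$. Otherwise let $\xi_X$ be the least point at which $F_X$ equals $m_X$. Call $X$ *tangent* if the left derivative there is zero. If $X$ is not tangent, the words that are optimal to the left of $\xi_X$ have multipliers bounded away from zero. There are finitely many of them, and together with the rational constant $m_X$ they determine $F_X$. It remains to show that no module is tangent.

Let $X$ be tangent. Suppose the function $G$ of one of its productions agrees with $F_X$ at points approaching $\xi_X$ from the left. Then $G(x)<G(\xi_X)=m_X$ for all $x<\xi_X$, and $G$ has left derivative zero at $\xi_X$. So $G$ is not an arc, and we can write $G=F_Y\circ F_Z$.

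By the chain rule, either $F_Z$ has left derivative zero at $\xi_X$, or $F_Y$ has left derivative zero at $F_Z(\xi_X)$. By $(*)$, an envelope can have left derivative zero only where it equals its limit cost. Moreover, both functions are strictly smaller to the left of the points named, because $G$ is. Hence either $Z$ is tangent with $\xi_Z=\xi_X$, or $Y$ is tangent with $\xi_Y=F_Z(\xi_X)$.

There are finitely many productions, and $F_Z$ is 1-Lipschitz. So some $\varepsilon>0$ has the following property. If $X$ is tangent and $x\in(\xi_X-\varepsilon,\xi_X)$, every production attaining $F_X(x)$ has a tangent child $X'$ whose argument lies in $(\xi_{X'}-\varepsilon,\xi_{X'})$.

But $F_X(x)$ is attained by a word, and every subtree of its derivation is optimal for its own argument. We could therefore descend forever in a finite tree, a contradiction. □

### 3.1 Separating the Optimum from a Rational

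The proof of Theorem 1 gives no bound on the lengths of the labels. We avoid the need for one. There are only $n$ labels, so there is a wide gap among their lengths. Discarding those above the gap yields rationals that approximate the limit costs far more closely than their size would suggest.

Fix a rational $\theta$, and let $N$ be the total input size. Choose an integer $Q\ge\max\{16,4K,n2^n\}$, with $Q\le 2^{N^{O(1)}}$, that clears the denominators of $\theta$ and of all costs and multipliers. Then $\rho\le1-1/Q$, so
$$\rho^{Q^2}\le 1/Q.$$

The *height* of a rational is the base-$Q$ logarithm of its denominator. A word has the form $w(x)=(i+jx)/Q^{|w|}$ with integers $i$ and $0<j\le Q^{|w|}$. We use three facts.

- Applying $w$ or $w^{-1}$ increases height by at most $|w|$.
- The fixed point of a nonempty word $w$ has height at most $|w|$.
- Distinct rationals of heights $h_1$ and $h_2$ differ by at least $Q^{-h_1-h_2}$.

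**Lemma 3** *Let $s\ge1$ be an integer, and let $w\in\mathcal L(X)$ have $|w|\ge Q^4s$. Then $m_X$ is finite, and $w(x)>m_X-Q^{-s}$ for all $x\in I$.*

**Proof:** Let $p$ be the prefix of $w$ of length $k=Q^2(s+1)$. In a derivation of $w$, the branch to the $k$th arc takes fewer than $k$ right steps. It never takes $n$ consecutive left steps. So the rest of $w$ is generated by at most $k(n-1)$ modules hanging to the right of the branch.

A module with a finite language generates at most $2^n$ arcs. If all these modules had finite languages, we would have $|w|\le Qk<Q^4s$. So one has an infinite language, and $p$ is a prefix of infinitely many words of $\mathcal L(X)$. Their costs differ from $w(x)$ by at most $2K\mu(p)<Q^{-s}$. □

Put $C=Q^6$ and $\Gamma=C^{n^2+n+2}$.

**Lemma 4** *There is an integer $h$ with $1\le h\le n(C\Gamma)^n$ such that, for every $X$ with $m_X<\infty$, some rational $r_X$ of height at most $h$ satisfies*
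$$0\le r_X-m_X\le Q^{-4\Gamma h}.$$

**Proof:** Take the pointers from the proof of Theorem 1. For some $A=(C\Gamma)^j$ with $0\le j\le n$, no label has length in $(A,C\Gamma A]$. Put $h=nA$ and $\varepsilon=Q^{-4\Gamma h-2}$.

Suppose $X$ uses the production $X\to YZ$ with a label $y$ longer than $A$. Then $|y|>C\Gamma A\ge Q^4(4\Gamma h+2)$. Since $m_X=y(m_Z)$, Lemma 3 gives $0\le m_Y-m_X\le\varepsilon$. Redirect $X$ to point to $Y$ with the empty label.

Now every pointer, say from $X$ to $X'$ with label $y$, satisfies $|y|\le A$ and $0\le y(m_{X'})-m_X\le\varepsilon$. Any $n$ consecutive pointers still include a nonempty label.

Let $r_X$ be the cost of the lasso spelled from $X$. Its stem and cycle together use each pointer at most once, so $r_X$ has height at most $nA$. Also
$$r_X-m_X=\big(y(m_{X'})-m_X\big)+\mu(y)\,(r_{X'}-m_{X'}).$$
Unrolling this equation gives $0\le r_X-m_X\le n\varepsilon/(1-\rho)\le Q^2\varepsilon$. □

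Fix these numbers, and put $r_X=\infty$ when $m_X=\infty$.

**Lemma 5** *Let $\ell$ be an integer with $h\le\ell\le\Gamma h$.*

(a) *Let $t<r_X$ have height at most $2\ell$. Then $t<m_X$, and every $w\in\mathcal L(X)$ with $|w|\ge Q^5\ell$ exceeds $t+Q^{-4\ell}$ throughout $I$. In particular, $w^{-1}(t)\ge-K$ implies $|w|<Q^5\ell$.*

(b) *If $X\to YZ$ and $r_X<\infty$, then $r_Y\ge r_X$. Moreover, $y^{-1}(r_X)\le r_Z$ for all $y\in\mathcal L(Y)$ with $|y|\le\ell$.*

**Proof:** Part (a) is immediate if $\mathcal L(X)$ is finite. Otherwise
$$m_X\ge t+Q^{-3\ell}-Q^{-4\Gamma h}\ge t+2Q^{-4\ell},$$
and Lemma 3 applies with $s=4\ell$.

For (b), equation (1) shows that $r_Y$ and $y(r_Z)$ are at least $m_X$. When finite, they have height at most $2\ell$. By (a), neither can be less than $r_X$. □

**Theorem 6** *Let a discounted recursive network and a rational $\theta$ have total size $N$. Then either $\mathrm{OPT}=\theta$ or $|\mathrm{OPT}-\theta|\ge2^{-E}$, where $E=2^{N^{O(1)}}$.*

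**Proof:** Put $\Lambda=Q^4(\Gamma h)^2$, so that $\Lambda\le Q^{O(n^3)}$. We prove the bound $Q^{-\Lambda-1}$.

If $\theta>r_S$, then $\mathrm{OPT}\le m_S\le r_S\le\theta-Q^{-h-1}$.

If $\theta<r_S$, apply Lemma 5(a) with $\ell=h$. Paths of length at least $Q^5h$ cost more than $\theta+Q^{-4h}$. Each of the finitely many shorter paths costs exactly $\theta$ or differs from it by at least $Q^{-Q^5h-1}$.

Now let $\theta=r_S$, so that $\mathrm{OPT}\le\theta$. If a path of length at most $\Lambda$ costs less than $\theta$, the bound follows. Assume there is no such path. We show that no path at all costs less than $\theta$.

For $r_X<\infty$ and $w\in\mathcal L(X)$, write
$$e_X(w)=w^{-1}(r_X).$$
This is the largest future cost for which $w$ stays within the budget $r_X$. We must prove that $e_S(w)\le0$ for every path $w$.

*Step 1: links.* For each production $X\to YZ$ with $r_X$ and $r_Z$ finite, choose a shortest $y\in\mathcal L(Y)$ with $y(r_Z)=r_X$, if one exists. At most $n$ words are chosen. So for some $L=C^{2+nj}h$ with $0\le j\le n$, none has length in $(L,L']$, where $L'=C^nL\le\Gamma h$.

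A production $X\to YZ$ gives

- a *right link* from $X$ to $Z$, labeled by its chosen word, if that word has length at most $L$, and
- a *left link* from $X$ to $Y$, with the empty label, if $r_Y=r_X<\infty$.

Let $R$ be the set of modules reachable from $S$ by links. For $X\in R$, follow a shortest sequence of links to $X$, completing the right children of left links by shortest words. This gives a derivation
$$S\Rightarrow^* pXq,\qquad p(r_X)=\theta,\qquad |p|\le nL,\qquad |q|\le Q.\tag{2}$$

*Step 2: a finite family of words.* We build words for the modules in $R$. Each comes with a sequence of modules called its *trail*. A built word is *simple* if its trail has no repetition.

1. Every $w\in\mathcal L(X)$ with $|w|\le L$ and $e_X(w)\ge-K$ is built, with trail $X$.
2. Suppose a right link from $X$ to $Z$ has label $y$, and $z$ is a simple word of $Z$ with trail $\tau$. Then $yz$ is built, with trail $X\tau$.
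3. Suppose $X\to YZ$ gives a left link, and $y$ is a simple word of $Y$ with trail $\tau$ and $e_Y(y)<r_Z$. Then $yz$ is built, with trail $X\tau$, for each $z\in\mathcal L(Z)$ with $e_X(yz)\ge-K$.

Every built word of $X$ has $e_X\ge-K$. Rule 2 adds at most $L$ arcs. By Lemma 5(a), rule 3 multiplies a length bound by at most $C$. A word undergoes at most $n$ extensions, so every built word has length at most $L'$.

Let $x_X$ be the maximum of $-K$ and the numbers $e_X(w)$ over the simple words $w$ of $X$. Since $L'\le\Lambda$, our assumption gives $x_S\le0$.

*Step 3: every built word $w$ of $X$ satisfies $e_X(w)\le x_X$.* This is clear if $w$ is simple. Otherwise $X$ occurs a second time in the trail. Then $w=uw'v$, where $w'$ is a simple word of $X$, $X\Rightarrow^*uXv$, and $u(r_X)=r_X$. With $x=e_X(w')\ge -K$, we have
$$e_X(u^Jw'v^J)=v^{-J}(x)\qquad\text{for all }J\ge0.$$
It suffices to show that $v^{-1}(x)\le x$.

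Suppose not. Then $v$ is nonempty. Both numbers have height at most $2L'$, so $v^{-1}(x)-x\ge Q^{-4L'}$. Successive increments of the sequence $v^{-J}(x)$ grow by a factor of at least $1/\rho$. For $J=1+Q^2(4L'+1)\le Q^3L'$, the last increment is at least $Q$, so $v^{-J}(x)>K$.

Take $p$ and $q$ from (2). Since $c(q)\le K$, the path $p\,u^Jw'v^Jq$ costs less than $\theta$. Its length is at most $nL+Q^3L'^2+Q\le\Lambda$, contrary to our assumption.

Applying Step 3 to rule 2 shows that $x_Z\le x_X$ for every right link from $X\in R$ to $Z$.

*Step 4: $e_X(w)\le x_X$ for all $X\in R$ and all $w\in\mathcal L(X)$.* We use induction on $|w|$. We may assume $e_X(w)>-K$ and, by rule 1, that $|w|>L$. Write $w=yz$ according to a production $X\to YZ$, and put
$$t=y^{-1}(r_X)=z(e_X(w))>-K.$$
By Lemma 5(b), $r_Y\ge r_X$.

Suppose first that $r_Y>r_X$. Lemma 5(a) gives $|y|\le Ch$, and then Lemma 5(b) gives $t\le r_Z$. If $t<r_Z$, Lemma 5(a) would give $|w|\le C^2h\le L$. Hence $t=r_Z$, and the production gives a right link. By induction, $e_X(w)=e_Z(z)\le x_Z\le x_X$.

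Suppose next that $r_Y=r_X$. Then $Y\in R$, and induction gives $t=e_Y(y)\le x_Y$. As $t>-K$, we have $x_Y=e_Y(y')$ for some simple word $y'$. Lemma 5(b) gives $x_Y\le r_Z$. There are two cases.

- If $x_Y<r_Z$, then $e_X(y'z)\ge e_X(w)>-K$, so rule 3 builds $y'z$. Step 3 gives $e_X(w)\le x_X$.
- If $x_Y=r_Z$, then $y'(r_Z)=r_X$ with $|y'|\le L'$. By the choice of $L$, the production gives a right link. Hence $e_X(w)=z^{-1}(t)\le e_Z(z)\le x_Z\le x_X$.

This completes the induction. Every path $w$ has $e_S(w)\le x_S\le0$, so $\mathrm{OPT}=\theta$. □

## 4 A Polynomial-Space Algorithm

By Theorem 6, exponentially many bits of the optimum suffice. We compute them in polynomial parallel time with exponentially many processors, and simulate this computation in polynomial space.

A *count vector* $\alpha$ assigns a nonnegative integer $\alpha_a$ to each arc $a$. Write $|\alpha|=\sum_a\alpha_a$ and $\mu^\alpha=\prod_a\mu(a)^{\alpha_a}$. The flow entering a subword depends only on the count vector of the preceding arcs.

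**Algorithm 1** Comparing the Optimum with $\theta$

> // Initialization
>
> $k\leftarrow Q^2(E+1)$
>
> add an arc $o$ with cost $0$ and multiplier $\rho$
>
> construct a grammar in Chomsky normal form, with start symbol $S'$, for the nonempty prefixes of words in $\mathcal L(S)o^*$
>
> // Recurrences, evaluated as one circuit
>
> **for all** modules $X$ and count vectors $\alpha$ and $\beta\ne0$ with $|\alpha|+|\beta|\le k$, let $V(X,\alpha,\beta)$ be the minimum of
>
> - $\mu^\alpha c(a)$, over productions $X\to a$ such that $\beta$ is the count vector of $a$, and
> - $V(Y,\alpha,\beta_1)+V(Z,\alpha+\beta_1,\beta_2)$, over productions $X\to YZ$ and nonzero $\beta_1,\beta_2$ with sum $\beta$
>
> // Comparison
>
> $\widetilde V\leftarrow\min_{|\beta|=k}V(S',0,\beta)$
>
> report "equal" if $|\widetilde V-\theta|\le2^{-E-1}$, and otherwise report the sign of $\widetilde V-\theta$

**Theorem 7** *For a discounted recursive network and a rational $\theta$, the sign of $\mathrm{OPT}-\theta$ can be computed in polynomial space.*

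**Proof:** By induction, $V(X,\alpha,\beta)$ is the least value of $\mu^\alpha c(w)$ over words of $X$ with count vector $\beta$. So $\widetilde V$ is the least cost of a prefix of length $k$. Padding with $o$ changes no cost, and therefore $|\widetilde V-\mathrm{OPT}|\le K\rho^k\le2^{-E-2}$. The answer is correct by Theorem 6.

The recurrences form a $(\min,+)$ circuit of size $2^{N^{O(1)}}$ and formal degree at most $k$. Multiply its inputs by $Q^k$ to make them integers. Add one constant to all of them to make them nonnegative; this adds $k$ times that constant to the output. Identify with $\infty$ all integers above $k$ times the largest finite input. We obtain a commutative semiring whose elements have $2^{N^{O(1)}}$ bits.

A circuit of size $s$ and formal degree $d$ over a commutative semiring can be evaluated in $O(\log s\,\log(sd))$ parallel steps on $s^{O(1)}$ processors [MRK88]. Each semiring operation, each input, and the final comparison have uniform Boolean circuits of depth $N^{O(1)}$. The whole algorithm is thus a uniform Boolean circuit of polynomial depth, which can be evaluated in polynomial space [Bor77]. □

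Since the optimum is rational, it can also be computed exactly, by testing the rationals in turn.

### 4.1 A Matching Lower Bound

A network is *hierarchical* if no module calls itself, directly or indirectly.

**Theorem 8** *It is PSPACE-hard to distinguish $\mathrm{OPT}\le1/4$ from $\mathrm{OPT}\ge3/4$. This holds even for hierarchical networks with integer costs in which all arcs have the same multiplier $1-\varepsilon$, where $\varepsilon$ is part of the input.*

**Proof:** A *subset-sum game* is a sentence with $k$ quantifiers. Each chooses one of two given natural numbers, and the sentence asserts that the choices sum to a given natural number $T$. With numbers in binary, deciding its truth is PSPACE-complete [FJ15]. Number the quantifiers from the inside out, and let $\sigma$ be the largest number offered.

We first compute modulo $\varepsilon^2$. Call a word $w$ *balanced* if $w(x)\equiv x+\varepsilon g_w(x)$ for a line $g_w$. Concatenating balanced words adds their lines $g_w$. We use two gadgets.

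- $P(\ell,t)$ is an arc of cost $\varepsilon t$ followed by $\ell-1$ arcs of cost zero. It is balanced, with line $t-\ell x$. Repeated doubling generates it with $O(1+\log\ell)$ productions.
- $a_s$ is an arc of cost $s$. If $w$ is balanced, so is $a_{-s}wa_s$, with line $g_w(x+s)-2x-s$.

We define modules $X_j$, generating balanced words, and integers $W_j$ and $D_j$. The *penalty* of $w\in\mathcal L(X_j)$ is
$$\pi_w(x)=g_w(x)+W_jx^2+D_jx.$$
Start with $X_0\to P(2T+1,T^2)$ and $W_0=D_0=1$. Its penalty is $(x-T)^2$.

For $j\ge1$, write $W=W_{j-1}$, $D=D_{j-1}$, and $D'=D+2W\sigma+3$. For each number $s$ offered by quantifier $j$, introduce
$$Y_{j,s}\to P\big(2W(\sigma-s)+1,\;Ws^2+Ds+s\big)\;a_{-s}\,X_{j-1}\,a_s.$$
If this production turns $w$ into $w'$, then
$$g_{w'}(x)+Wx^2+D'x=g_w(x+s)+W(x+s)^2+D(x+s)=\pi_w(x+s).$$

Let $s$ and $s'$ be the two numbers offered. For an existential quantifier, use $X_j\to Y_{j,s}\mid Y_{j,s'}$ and $(W_j,D_j)=(W,D')$. For a universal quantifier, use $X_j\to Y_{j,s}Y_{j,s'}$ and $(W_j,D_j)=(2W,2D')$, so that the two penalties add.

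By induction, every penalty at an integer $x$ is a nonnegative integer. Some word of $X_j$ has penalty zero at $x$ exactly when the innermost $j$ quantifiers make the sentence true, given that the outer choices sum to $x$. Take $S=X_k$. A path $w$ then has $c(w)\equiv\varepsilon\pi_w(0)$.

In polynomial time we can compute an integer $U$, independent of $\varepsilon$, that bounds all path lengths and all parameters $|s|$ and $|t|$. For $0\le i\le U$, we have $0\le1-(1-\varepsilon)^i\le U\varepsilon$ and $0\le(1-\varepsilon)^i-1+i\varepsilon\le U^2\varepsilon^2$. Summing over the arcs of a path gives
$$|c(w)-\varepsilon\pi_w(0)|\le2U^4\varepsilon^2.$$
Choose $\varepsilon=1/(8U^4)$ and multiply all costs by $1/\varepsilon$. The arc costs become integers, and every path cost is within $1/4$ of its penalty. □

**Corollary 9** *Consider pushdown systems in which every configuration has a successor and every transition carries a rational cost and a rational multiplier in $(0,1)$, written in binary. Deciding whether the infimum of the costs of the infinite runs from a given configuration is less than a given rational is PSPACE-complete. The same holds with "at most" in place of "less than".*

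**Proof:** The finite runs have a grammar of polynomial size. Append to each an arc of cost $K$. The resulting path costs at least as much as every infinite continuation of the run, and the difference tends to zero with its length. So the optimum is the required infimum, and Theorem 7 applies.

For hardness, put the grammar of Theorem 8 in Greibach normal form. Read it as a pushdown system that enters a loop of cost zero when its derivation ends. □

## 5 Networks with Gains

We now permit all positive rational multipliers. A function on $[0,1]$ is *upper semicomputable concave* if it is the pointwise infimum of a recursively enumerable (r.e.) set of rational lines. A real is *upper semicomputable* if it is the infimum of an r.e. set of rationals. Envelopes and optima have these properties whenever they are finite. We prove converses by making a network simulate a machine.

A *line machine* has finitely many states, one of them final. A configuration $(q,t,f)$ consists of a state, an integer register $t\ge0$, and a line. The initial configuration is $(q_0,1,x-2)$. There are finitely many rules, each of the form
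$$(q,\;ak+r,\;f)\longrightarrow(q',\;bk+s,\;u\circ f\circ v)\qquad\text{for all integers }k\ge0.$$
Here $1\le a<b$ and $r,s\ge0$ are integers, and $u,v$ are rational lines with positive costs and positive multipliers. The machine is *tame* if, for some $D\ge1$, every reachable $f$ has $\mu(f)$ and $-c(f)$ in $[1/D,D]$.

**Lemma 10** *Let $G$ be the infimum of the lines in the reachable final configurations of a tame line machine. Some recursive network satisfies $\min\{F_S,-\frac12\}=\min\{G,-\frac12\}$ on $[1,2]$.*

**Proof:** Choose $\eta\in(0,1/2]$ with $\eta\le c(u)c(v)/\mu(u)$ for all rules. Then choose a sufficiently large integer $B$. Let $[i]$ be the arc $x\mapsto B^ix$, and put $f^{(t)}=[-t]\,f\,[-t]$.

There is a module $X_q$ for each state. We use the productions
$$S\to[1]\,S\,[1]\mid X_{\mathrm{final}},\qquad X_{q_0}\to(x-2)^{(1)}.$$
Each rule has its own modules $U$ and $V$, and contributes
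$$X_{q'}\to UX_qV,\qquad U\to[-b]\,U\,[a]\mid[-s]\,u\,[r],\qquad V\to[a]\,V\,[-b]\mid[r]\,v\,[-s].$$
The lines of $U$ and $V$ are, for $j,k\ge0$,
$$U_j=[-bj-s]\,u\,[aj+r],\qquad V_k=[ak+r]\,v\,[-bk-s].$$
We have $U_kf^{(ak+r)}V_k=(ufv)^{(bk+s)}$. Hence $X_q$ generates $f^{(t)}$ whenever $(q,t,f)$ is reachable.

For a line $\ell$, let $A(\ell)=\sup_{x>0}(-x\ell(x))$. This equals $c(\ell)^2/(4\mu(\ell))$ if $c(\ell)<0$, and zero otherwise. Call $\ell$ *negligible* if $A(\ell)\le\eta$. We claim that every line of $X_q$ is negligible or equals $f^{(t)}$ for a reachable $(q,t,f)$.

Use induction on derivations, and consider $\ell'=U_j\ell V_k$. The inductive hypothesis gives $A(\ell)\le D^3$. Dropping the positive costs of $u$ and $v$ only lowers $\ell'$, so
$$A(\ell')\le\frac{\mu(u)}{\mu(v)}\,B^{(b-a)(k-j)}A(\ell).$$
If $j>k$, this makes $\ell'$ negligible for large $B$.

Suppose $j\le k$ and $\ell'$ is not negligible. Then $c(\ell')<0$, which means
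$$B^{aj+r}\,\ell\big(B^{ak+r}c(v)\big)<-c(u)/\mu(u).\tag{3}$$
Taking $x=B^{ak+r}c(v)$ gives $A(\ell)>c(u)c(v)/\mu(u)\ge\eta$. So $\ell=f^{(t)}$ for a reachable configuration, and the left side of (3) is
$$B^{aj+r-t}f\big(B^{ak+r-t}c(v)\big).$$
For large $B$, this is positive if $ak+r>t$. It is at least $-D/B$ if $aj+r<t$. Both contradict (3). Therefore $t\le aj+r\le ak+r\le t$, and $\ell'$ comes from a legal step. This proves the claim.

The lines of $S$ are thus negligible lines, which are at least $-1/2$ on $[1,2]$, and the lines $f^{(i)}$ with $i\le t$ for reachable final configurations. For large $B$, the lines with $i\ge1$ are at least $-D/B\ge-1/2$ on $[1,2]$, and those with $i\le-1$ are positive there. The case $i=0$ gives $f$. □

We next program the machine. The encoding of counters by prime powers follows Minsky [Min67] and Conway [Con72]. The encoding of a sequence of steps by a residue follows Terras [Ter76].

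Write a line as $f(x)=-1+\delta/4+\kappa(x-1)$. Call it *admissible* if $\kappa=(1/2)^i(4/3)^j$ for integers $i,j\ge0$, and $\delta$ is $3/2$ times a dyadic rational with $|\delta|<2$. The admissible pairs $(\kappa,\delta)$ are dense in $(0,\infty)\times(-2,2)$, because $\log_2(4/3)$ is irrational.

**Lemma 11** *Let $\mathcal F$ be an r.e. set of admissible lines with slopes in $[1/H,H]$, where $H\ge2$. Then $\mathcal F$ is the set of lines in the reachable final configurations of a tame line machine.*

**Proof:** The *letter* $(g,d)$ denotes the pair of lines
$$u(x)=\tfrac12+\tfrac d4+\tfrac32x,\qquad v(x)=1+\tfrac{2g}3(x-1).$$
It changes $(\kappa,\delta)$ to $(g\kappa,\frac32\delta+d)$. Number the letters $(1,0)$, $(1,1)$, $(1,-1)$, $(\frac12,0)$, $(\frac43,0)$ from 1 to 5. Letter 6 acts as $(1,0)$ and also enters the final state. All these lines have positive costs.

*Spelling a line.* We start from $(\kappa,\delta)=(1,0)$ and first produce the slope. While factors of both kinds remain, use $1/2$ if $\kappa\ge1$ and $4/3$ otherwise. The remaining factors move $\kappa$ monotonically to its target. So $\kappa$ stays in $[1/H,H]$.

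Next, we can reach any dyadic $\delta=p/2^j$ in $(-2,2)$ without leaving that interval. For $j=0$, one letter suffices. For $j\ge1$, choose $d\in\{-1,0,1\}$ so that 3 divides $p-d2^j$. The predecessor $\frac23(\delta-d)$ lies in $(-2,2)$, and its denominator divides $2^{j-1}$.

Ending with letter 6, we can thus compute a spelling of each line of $\mathcal F$. All intermediate lines obey one tameness bound.

*Reading a spelling from the register.* In a special output state, the rule $7k+i\to8k$ applies letter $i$, for $1\le i\le6$. Since 8 is invertible modulo powers of 7, induction on $\ell$ shows that every spelling of length $\ell$ is produced by all register values in some residue class modulo $7^\ell$. This class is computable and prime to 7.

*Computing the residue.* Consider a nondeterministic counter machine that in one step tests its counters for zero and changes each by at most one. Give its counters distinct primes $p_i\ne7$, with $p_1=3$. Let $P=\prod_i p_i$, and let $J>\max\{P,7\}$ be prime. Represent counter values $c_i$ at time $T$ by the register value $J^T\prod_i p_i^{c_i}$.

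A transition multiplies this value by a fixed rational $\gamma>1$, and whether it applies depends only on the value modulo $P$. It is therefore simulated by finitely many rules $Pk+r\to\gamma Pk+\gamma r$. These rules use letter 1, which leaves the initial line unchanged.

It remains to control the factor $J^T$. The counter machine spends its first $M$ steps, for a guessed $M\ge1$, loading $M$ into a clock counter and into a copy. From then on, it shuttles the clock's $M$ tokens between two counters, one token per step. One of these counters is empty exactly when the time is a multiple of $M$.

Meanwhile the machine chooses a line of $\mathcal F$ and computes its spelling, of length $\ell$. Using the copy, it checks that $6\cdot7^{\ell-1}$ divides $M$, and blocks otherwise. It computes $e$ such that $3^eJ$ lies in the required class modulo $7^\ell$. This is possible because 3 is a primitive root modulo every power of 7. It leaves $e$ in counter 1 and empties the other counters, except those of the clock.

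At a time divisible by $M$, it takes one more step into the output state without changing any counter. The register is then $3^eJ$ times an $M$th power prime to 7. By Euler's theorem it lies in the required class, so the output state produces the chosen line. □

**Theorem 12** *Let $F:[0,1]\to\mathbf R$ have all its difference quotients between two positive constants. Then $F$ is the restriction of the envelope of a recursive network if and only if it is upper semicomputable concave. Consequently, a real number is the optimum of a recursive network if and only if it is upper semicomputable.*

**Proof:** Paths can be enumerated, which gives necessity.

For sufficiency, let the difference quotients lie in $[1/H,H]$ for an integer $H\ge2$. Choose a rational $\sigma>0$ with $\sigma(|F(0)|+H)<1/2$. Define $G$ on $[1,1+\sigma]$ by
$$G(1+\sigma x)=-1+\sigma F(x).$$
Then $G<-1/2$, and at every point $G$ has a supporting line with $\kappa\in[1/H,H]$ and $|\delta|<2$.

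Let $\mathcal F$ consist of the admissible lines with slope in $[1/(2H),2H]$ that lie strictly above $G$ on this interval. By density, their infimum is $G$. By compactness, a line lies strictly above $G$ exactly when it lies strictly above the minimum of finitely many of the enumerated lines defining $G$. So $\mathcal F$ is r.e.

Lemmas 10 and 11 give a network whose envelope is $G$ on $[1,1+\sigma]$. Placing the arc $x\mapsto(1+x)/\sigma$ before it and the arc $x\mapsto1+\sigma x$ after it gives $F$. To obtain a prescribed optimum $\theta$, take $F(x)=\theta+x$. □
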